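# Sparse Certificates for Joint Trajectory Kernels: A Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

**Scope.** The RELAY supplement [1, Section F] shows that a student can match every within-window block of a teacher kernel and still have the wrong trajectory. Its remedy is to match all $T^2$ time blocks. This paper asks how much of the joint kernel a loss must read in order to bound the full loss of every student, of any width, to relative accuracy $\varepsilon$.

For every $N\times N$ teacher of rank $r$, $O(Nr/\varepsilon^4)$ weighted entries suffice. No incoherence or conditioning assumption is needed, and there is no logarithmic factor. The fourth power cannot be lowered. For a teacher whose windows have equal feature covariance, $\Theta(\min\{T^2,T/\varepsilon^4\})$ whole time blocks are necessary and sufficient. All results are mathematical; no experiment is reported.

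**Reading map.** Section A defines certificates. Sections B–C prove a block inequality and a rounding theorem. Section D combines them into the upper bound (Theorem 6), and Section E proves the matching lower bound (Theorem 9). Section F treats whole windows and shows that independently sampled pairs can require order $Nr^2$ entries. Section G records the limits of the results.

## A. Formal Setup and the Object Being Certified

### A.1. Teachers, students, and designs

A *teacher* is a matrix $K=UU^\top\in\mathbb R^{N\times N}$ of rank $r\ge1$. A *student* is any PSD matrix $G$ of the same size. A *design* is a symmetric $N\times N$ matrix $\mu$ with nonnegative entries. The full and weighted losses are

$$\|H\|_N^2=\frac1{N^2}\sum_{i,j}H_{ij}^2,\qquad \|H\|_\mu^2=\sum_{i,j}\mu_{ij}H_{ij}^2 .$$

**Definition (Certificate).** For $0<\varepsilon\le1/2$, a design $\mu$ is an *$\varepsilon$-certificate* for $K$ if

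$$\sum_{i,j}\mu_{ij}\le1+\varepsilon\quad\text{and}\quad \|G-K\|_\mu^2\ge(1-\varepsilon)\|G-K\|_N^2\ \text{ for all }G\succeq0. \tag{1}$$

The first condition prevents the second from being met by rescaling.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\lvert\mu\rvert$ | Number of nonzero entries of $\mu$ |
| $\mathbf 1,\ \mathbf 1_S,\ J_N$ | All-ones vector, indicator of $S$, all-ones matrix |
| $\lVert\cdot\rVert_p$ | Schatten norm ($p=2$ is Frobenius, $p=\infty$ is operator) |
| $\langle A,B\rangle$ | $\operatorname{tr}(A^\top B)$ |
| $T,\ D,\ \theta$ | Number of batches, graph degree, and $\theta=D^{-1/4}$ |
| $c,\ C$ | Positive absolute constants |

### A.2. Why the guarantee is one-sided

**Lemma 1 (Test directions and counting).** *Let $\mu$ be an $\varepsilon$-certificate for $K=UU^\top$. Then $\|H\|_\mu^2\ge(1-\varepsilon)\|H\|_N^2$ for every matrix of the form*

$$H=XU^\top+UX^\top+zz^\top, \tag{2}$$

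*and $|\mu|\ge Nr/2$. If also $\|G-K\|_\mu^2\le B\|G-K\|_N^2$ for all students, then $|\mu|\ge N^2/(4B)$.*

*Proof.* The student $G_\delta=(U+\delta X)(U+\delta X)^\top+\delta zz^\top$ satisfies $(G_\delta-K)/\delta\to H$ as $\delta\downarrow0$. This proves the first claim.

The matrices (2) with $z=0$ form a linear space of dimension $Nr-\binom r2\ge Nr/2$. Restriction to the support of $\mu$ is injective on this space, which proves the second claim.

For the third, take $G=K+zz^\top$. The choices $z=e_i$ and $z=e_i+e_j$ give $\mu_{ij}\le2B/N^2$ for all $i,j$. The choice $z=\mathbf 1$ shows that the total weight is at least $1/2$. $\square$

A sparse loss must therefore overcharge some students. Theorem 6 shows that the off-diagonal errors of each fixed student can still be charged exactly in expectation.

Spectral sparsification [2] preserves the loss on the linear space $z=0$ with $O(Nr/\varepsilon^2)$ entries. It does not give (1), because the differences $G-K$ span all symmetric matrices. Max-norm bounds on expanders [3, 4] leave an additive error that persists as $G\to K$. Pair sampling for relational distillation [5] is unbiased for each fixed student, whereas (1) concerns all students at once.

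## B. A Block Inequality on an Expander

### B.1. Second- and fourth-moment mixing

Fix $D\ge256$, so that $\theta\le1/4$. A *mixer* is a matrix $A$ equal to $1/D$ times the biadjacency matrix of a $D$-regular bipartite multigraph with $T$ vertices on each side, such that $A_0=A-J_T/T$ satisfies $\|A_0\|_\infty\le2\theta^2$.

Marcus, Spielman, and Srivastava construct such multigraphs, with nontrivial eigenvalues at most $2\sqrt{D-1}$, for every $T$ [7]. For $T=2^jD$ they obtain simple graphs by repeated 2-lifts of the complete bipartite graph [6]. Thus mixers always exist, and *simple mixers*, with entries at most $1/D$, exist for $T=2^jD$.

For a family $f=(f_t)_{t\le T}$ of matrices of one shape, write

$$[f]_p=\Big(\frac1T\sum_t\|f_t\|_p^p\Big)^{1/p},\qquad (A_0f)_t=\sum_u(A_0)_{tu}f_u .$$

**Lemma 2 (Matrix-valued mixing).** *Every mixer satisfies $[A_0f]_2\le2\theta^2[f]_2$ and $[A_0f]_4\le2\theta[f]_4$. The same bounds hold for $A_0^\top$.*

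*Proof.* The first bound is the operator-norm bound applied to each matrix entry. Every row and column of $A_0$ has absolute sum at most $2$, so $[A_0f]_\infty\le2[f]_\infty$. Both bounds also hold for complex matrices.

After padding with zeros, $[\cdot]_p$ is the noncommutative $L_p$ norm on a direct sum of matrix algebras. The Riesz–Thorin theorem for these spaces [8] bounds the norm at $p=4$ by the geometric mean of the norms at $p=2$ and $p=\infty$. That mean is at most $2\theta$. $\square$

Interpolating an expander bound in this way is a standard device [9].

### B.2. Balanced batches

Let $V\in\mathbb R^{N\times k}$ have rows $v_i^\top$ and satisfy $V^\top V=NI$. A *batch* is a nonnegative vector $p\in\mathbb R^N$, with covariance $\Sigma(p)=\sum_ip(i)v_iv_i^\top$. Batches $p_1,\dots,p_T$ are *balanced for $A$* if, for all $t$,

$$\frac1T\sum_up_u=\frac{\mathbf 1}N,\qquad \mathbf 1^\top p_t\le2,\qquad \Sigma(p_t)\preceq2I,\qquad \sum_uA_{tu}\Sigma(p_u)\succeq(1-\theta)I. \tag{3}$$

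A single batch is controlled only to a constant factor. Accuracy $\theta$ is required of neighborhoods.

Given $(p_t)$ balanced for $A^\top$ and $(p'_t)$ balanced for $A$, define

$$\mu_\times=\frac1{2T}\sum_{t,u}A_{tu}\big(p_tp_u'^\top+p_u'p_t^\top\big),\qquad \mu_\circ=\frac1{2T}\sum_t\big(p_tp_t^\top+p_t'p_t'^\top\big),\qquad \mu=\frac{\mu_\times+10\theta\mu_\circ}{1+10\theta}. \tag{4}$$

Let $s_t,s_t'$ be the support sizes of the batches. Since $2s_ts_u'\le s_t^2+s_u'^2$,

$$|\mu|\le(D+1)\sum_t\big(s_t^2+s_t'^2\big). \tag{5}$$

**Theorem 3 (Block inequality).** *The design (4) satisfies (1) with $\varepsilon=36\theta$ for every teacher whose range lies in the column space of $V$.*

*Proof.* Put $H=G-K$, $h=\|H\|_N$, $g=\|H\|_{\mu_\circ}$, and $\Pi=VV^\top/N$. Since $(I-\Pi)K=0$, the matrix $(I-\Pi)H(I-\Pi)$ is PSD. Write it as $ZZ^\top$. With $X=(I-\Pi/2)HV/N$,

$$H=XV^\top+VX^\top+ZZ^\top. \tag{6}$$

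Set $X_t=\operatorname{diag}(p_t)^{1/2}X$, define $V_t,Z_t$ likewise, and use primes for the second family. By (3), $\|V_t\|_\infty$ and $\|V_t'\|_\infty$ are at most $\sqrt2$. Moreover, $\xi:=[(X_t)]_2=[(X_t')]_2$ satisfies

$$\xi^2=\frac{\|X\|_2^2}N=\|XV^\top\|_N^2=\|(I-\Pi)H\Pi\|_N^2+\tfrac14\|\Pi H\Pi\|_N^2\le\frac{h^2}2 .$$

Let $\zeta=\max\{[(Z_t)]_4^2,\,[(Z'_t)]_4^2\}$. Multiply (6) on both sides by $\operatorname{diag}(p_t)^{1/2}$, solve for $Z_tZ_t^\top$, and apply the triangle inequality in $[\cdot]_2$. Doing the same for the second family gives

$$\zeta\le\sqrt2\,g+2\sqrt2\,\xi\le\sqrt2\,g+2h. \tag{7}$$

Squaring the entries of (6) gives

$$\begin{aligned}\sum_{i,j}p_t(i)p'_u(j)H_{ij}^2={}&\langle X_t^\top X_t,V_u'^\top V_u'\rangle+\langle V_t^\top V_t,X_u'^\top X_u'\rangle\\&+2\langle X_t^\top V_t,V_u'^\top X_u'\rangle+\langle Z_t^\top Z_t,Z_u'^\top Z_u'\rangle\\&+2\langle X_t^\top Z_t,V_u'^\top Z_u'\rangle+2\langle V_t^\top Z_t,X_u'^\top Z_u'\rangle.\end{aligned} \tag{8}$$

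Sum (8) with weights $(A_0)_{tu}/T$. By the first condition in (3), the left side becomes $\|H\|_{\mu_\times}^2-h^2$. The three lines on the right are bounded as follows.

- The first term becomes $\frac1T\sum_t\langle X_t^\top X_t,\ \sum_uA_{tu}\Sigma(p'_u)-I\rangle\ge-\theta\xi^2$. The second term has the same lower bound.
- By Cauchy–Schwarz and Lemma 2, the second line has absolute value at most $8\theta^2\xi^2+2\theta^2\zeta^2$.
- By Hölder's inequality with exponents $(2,4,4)$ and Lemma 2, the first term of the third line has absolute value at most
$$2\,[(X_t)]_2\,[(Z_t)]_4\,[A_0(V_u'^\top Z_u')]_4\le4\sqrt2\,\theta\xi\zeta .$$
The last term has the same bound.

Using $\xi^2\le h^2/2$ and $\theta\le1/4$, then (7) and $8\sqrt2\,hg\le4h^2+8g^2$,

$$h^2-\|H\|_{\mu_\times}^2\le\theta\big(2h^2+\tfrac12\zeta^2+8h\zeta\big)\le\theta\,(26h^2+10g^2).$$

Hence $\|H\|_\mu^2\ge\frac{1-26\theta}{1+10\theta}h^2\ge(1-36\theta)h^2$.

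It remains to bound the total weight. In each family, the batch masses lie in $[0,2]$ and have mean one. Thus $\mu_\circ$ has weight at most $2$. The operator-norm bound on $A_0$, applied to the centered masses, shows that $\mu_\times$ has weight at most $1+2\theta^2$. The weight of $\mu$ is therefore at most $1+11\theta$. $\square$

Positivity of the student enters only through $ZZ^\top$. The within-batch loss controls its fourth moment, and the third line of (8) is where degree $\varepsilon^{-4}$ is needed.

## C. Unbiased Rounding to Small Batches

This section produces balanced batches with about $k$ rows each. It uses the regularized barrier of Allen-Zhu, Liao, and Orecchia [10], which develops that of [2]. Doubling or deleting weights under a barrier follows Reis and Rothvoss [11] and Lau, Wang, and Zhou [12]. Here the walk must also maintain two accuracy scales, reduce the sum of *squared* support sizes, and preserve pairwise moments.

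### C.1. One barrier step

For $\beta>0$ and symmetric $Y$, define

$$\phi(Y)=\min_{u>\lambda_{\max}(Y)}\big\{u+\beta\operatorname{tr}(uI-Y)^{-1}\big\}\ \ge\ \lambda_{\max}(Y).$$

At the minimizing $u$, put $R=(uI-Y)^{-1}$ and $M=\beta R^2$. Stationarity gives $\operatorname{tr}M=1$.

**Lemma 4 (Barrier increment).** *Let $0\le\tau\le1/2$, and let $P_1,P_2\succeq0$ satisfy $\|P_i\|_\infty\langle M,P_i\rangle\le\beta\tau^2$ for $i=1,2$. Then*

$$\phi(Y+P_1-P_2)\le\phi(Y)+\langle M,P_1-P_2\rangle+4\tau\langle M,P_1+P_2\rangle .$$

*Proof.* For $E_i=R^{1/2}P_iR^{1/2}$,

$$\|E_i\|_\infty^2\le\operatorname{tr}(RP_iRP_i)\le\operatorname{tr}(R^2P_i^2)\le\|P_i\|_\infty\langle M,P_i\rangle/\beta\le\tau^2 .$$

Thus $E=E_1-E_2$ has norm at most $1/2$, and $E^2\preceq2E_1^2+2E_2^2\preceq2\tau(E_1+E_2)$. The same $u$ remains admissible. The new resolvent is

$$R^{1/2}(I-E)^{-1}R^{1/2}\preceq R^{1/2}(I+E+2E^2)R^{1/2}.$$

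Take traces and multiply by $\beta$. $\square$

### C.2. A walk that changes one row at a time

**Theorem 5 (Unbiased balanced batches).** *Suppose that $\mathbf 1$ lies in the column space of $V$, that $A$ is a simple mixer, and that $T\ge N/k$. There is a random family of batches, almost surely balanced for $A$, such that*

$$\mathbb E\sum_ts_t^2\le CTk^2,\qquad \mathbb E\,p_t(i)=\frac1N,\qquad \mathbb E\,p_t(i)p_t(i')=\frac1{N^2}\quad(i\ne i').$$

*Proof.* **State.** Maintain weights $w_{it}\ge0$ with $\sum_tw_{it}=1$, starting from $w_{it}=1/T$. Put $p_t(i)=Tw_{it}/N$, so the first condition in (3) always holds. Let $B_i=(T/N)v_iv_i^\top$ and $\ell_i=\operatorname{tr}B_i$. Define the $Tk\times Tk$ matrices

$$L^1_{it}=e_te_t^\top\otimes B_i,\qquad L^2_{it}=\operatorname{diag}(Ae_t)\otimes B_i,\qquad \bar L^j_i=\sum_tw_{it}L^j_{it},$$

$$Y_1=\sum_i\bar L_i^1-I,\qquad Y_2=I-\sum_i\bar L_i^2 .$$

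Set $\eta_1=1$ and $\eta_2=\theta$. Then $L^j_{it}$ and $\bar L^j_i$ have operator norm at most $\eta_j^4\ell_i$.

Let $\phi_j$ and $M_j$ be the barrier value and matrix at $Y_j$, with $\beta_j=\eta_j^2/(64Tk)$. Initially $Y_j=0$ and $\phi_j=\eta_j/4$. If $\phi_j\le\eta_j$ for both $j$, the two covariance conditions in (3) hold. So does the mass condition: $\mathbf 1=Vx$ for a unit vector $x$, and $\mathbf 1^\top p_t=x^\top\Sigma(p_t)x$.

Put $Q=\sum_ts_t^2$ and $Q_*=2^{50}Tk^2$. Since $T\ge D$,

$$\eta_j^2\sqrt{Q_*}\ge2^{25}. \tag{9}$$

Stop when $Q\le Q_*$ or when $\phi_j\ge\eta_j/2$ for some $j$.

**Choice of a weight.** Before stopping, define

$$\chi_{it}=w_{it}\sum_{j=1}^2\langle M_j,\ L^j_{it}+\bar L_i^j\rangle .$$

Because $\sum_i\bar L_i^j\preceq2I$ and $\operatorname{tr}M_j=1$, we have $\sum_{i,t}\chi_{it}\le8$. Also, for each $t$,

$$\sum_iw_{it}(1+\ell_i)\le2N/T+2k\le4k.$$

Give each pair $(i,t)$ with $w_{it}>0$ probability $s_t/Q$. Under this distribution, $\chi_{it}/s_t$ has mean at most $8/Q$, and $s_tw_{it}(1+\ell_i)$ has mean at most $4k$. The event $s_t<\frac12\sqrt{Q/T}$ has probability at most $1/4$. By Markov's inequality, some pair satisfies, with $s=s_t$,

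$$\chi_{it}\le\frac{32s}Q,\qquad w_{it}(1+\ell_i)\le\frac{16k}s,\qquad s\ge2^{24}k. \tag{10}$$

Select the first such pair in a fixed order. It has $w_{it}\le2^{-20}$.

**The step.** Draw a uniform sign $\sigma$ and replace the row $w_i=(w_{iu})_u$ by

$$w_i+\sigma\delta(e_t-w_i),\qquad \delta=\frac{w_{it}}{1-w_{it}}\le2w_{it}.$$

The row remains a probability vector. For $\sigma=-1$, the entry $w_{it}$ is deleted. For $\sigma=1$, it is doubled. No other entry enters or leaves the support. The walk therefore ends almost surely, after at most $2NT$ steps in expectation.

Only one row changes in a step. Hence $w_{it}$ and $w_{it}w_{i't}$, for $i\ne i'$, are bounded martingales. Optional stopping proves the two moment identities.

Apply Lemma 4 to $\delta L^j_{it}$ and $\delta\bar L^j_i$, in the order determined by $\sigma$ and $j$. By (10), their norms are at most $32\eta_j^4k/s$, and their inner products with $M_j$ sum to at most $64s/Q$. We may therefore take $\tau=2^{-16}\eta_j\sqrt{Q_*/Q}$. With $a=s/Q^{3/2}$, and using $s\le\sqrt Q$,

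$$\Delta\phi_j\le\sigma b_j+2^{-8}\eta_j\sqrt{Q_*}\,a,\qquad b_j^2\le2^{12}a,\qquad a\le1/Q, \tag{11}$$

where $b_j$ is determined before $\sigma$ is drawn. By (9) and (11), one step raises $\phi_j$ by less than $\eta_j/2$. The final family is thus balanced, whichever stopping condition occurs.

**The final size.** Fix $q\ge Q_*$. All sums below run over the steps that begin with $Q>q$.

A deletion reduces $Q$ by $2s-1\ge s$, so it raises $Q^{-1/2}$ by at least $a/2$. It leaves at least a quarter of the previous $Q$. Therefore

$$\sum a\,1\{\sigma=-1\}\le4/\sqrt q .$$

For $0\le x\le1$ we have $\frac12(e^{x/4}+e^{-3x/4})\le1$. Since $qa\le1$, the process

$$\exp\Big(\frac q4\sum a-q\sum a\,1\{\sigma=-1\}\Big)$$

is a supermartingale. It follows that $\mathbb E\exp(\frac q4\sum a)\le e^{4\sqrt q}$. Hence

$$\sum a\le20/\sqrt q \tag{12}$$

except with probability $e^{-\sqrt q}$.

Suppose that (12) holds and the final $Q$ exceeds $q$. Then the sums cover every step, and some $\phi_j$ has risen by at least $\eta_j/4$. The second term of (11) contributes at most $\eta_j/8$ in total. Thus

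$$\sum\sigma b_j\ge\eta_j/8,\qquad \sum b_j^2\le2^{17}/\sqrt q .$$

For every $\lambda$, the process $\exp(\lambda\sum\sigma b_j-\frac{\lambda^2}2\sum b_j^2)$ is a supermartingale. Optimizing $\lambda$ bounds the probability of the last display by $\exp(-2^{-24}\eta_j^2\sqrt q)$. By (9),

$$\mathbb P(Q_{\rm final}>q)\le3e^{-\sqrt{q/Q_*}}.$$

Integrating over $q\ge Q_*$ gives $\mathbb EQ_{\rm final}\le6Q_*$. $\square$

## D. The Certificate and Its Consequences

### D.1. Every teacher

**Theorem 6 (Linear-size unbiased certificates).** *For every teacher of rank $r$ and every $0<\varepsilon\le1/2$, there is a random design $\mu$ that is almost surely an $\varepsilon$-certificate and satisfies*

$$\mathbb E|\mu|\le\frac{CNr}{\varepsilon^4},\qquad \mathbb E\mu_{ij}=\frac1{N^2}\quad(i\ne j),\qquad \mathbb E\mu_{ii}\le\frac1{N^2}+\frac\varepsilon{rN}.$$

*Its law depends on the teacher only through its range. In particular, an $\varepsilon$-certificate with at most $CNr/\varepsilon^4$ entries exists.*

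*Proof.* Put $k=r+1$ and $D=\lceil(36/\varepsilon)^4\rceil$. If $N\le kD$, take $\mu=J_N/N^2$.

Otherwise choose $V$ whose column space contains $\mathbf 1$ and the range of $K$. Choose a simple mixer with $N/k\le T<2N/k$. Apply Theorem 5 independently to $A^\top$ and to $A$, and form the design (4). Theorem 3 makes it an $\varepsilon$-certificate. By (5), $\mathbb E|\mu|\le CDTk^2$, which is the stated order.

Independence gives $\mathbb E\mu_\times=J_N/N^2$. The pairwise identity in Theorem 5 gives $\mathbb E(\mu_\circ)_{ij}=N^{-2}$ for $i\ne j$. Finally, $\sum_tp_t(i)=\sum_tp_t'(i)=T/N$ implies $(\mu_\circ)_{ii}\le T/N^2\le2/(rN)$, and $20\theta\le\varepsilon$. $\square$

### D.2. Training on the sparse loss

**Corollary 7 (Oracle comparison for any student class).** *Let $(G_\omega)$ be any fixed family of students, with task losses $\Phi(\omega)\ge0$. For $\lambda>0$, put $\mathcal L(\omega)=\Phi(\omega)+\lambda\|G_\omega-K\|_N^2$. Draw $\mu$ once from Theorem 6, and let $\hat\omega$ minimize $\Phi(\omega)+\lambda\|G_\omega-K\|_\mu^2$. Then*

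$$\mathbb E\,\mathcal L(\hat\omega)\le\frac1{1-\varepsilon}\inf_\omega\Big\{\mathcal L(\omega)+\frac{\lambda\varepsilon}{rN}\sum_i(G_\omega-K)_{ii}^2\Big\}.$$

*Proof.* For each fixed $\omega$, (1) and optimality give

$$(1-\varepsilon)\mathcal L(\hat\omega)\le\Phi(\omega)+\lambda\|G_\omega-K\|_\mu^2 .$$

Take expectations and use the moment bounds of Theorem 6. $\square$

No measure of student capacity appears. The diagonal term vanishes when teacher and student rows have equal norms, as for cosine kernels.

### D.3. Designs that do not depend on the teacher

Let $\Pi_K$ project onto the range of $K$. The bound $N\max_i(\Pi_K)_{ii}\le\rho$ is the usual incoherence condition, with coherence $\rho/r$.

**Proposition 8 (Oblivious certificates and arbitrary noise).** *Let $N\ge2$. There is a random design, depending only on $(N,\rho,\varepsilon)$, with the following property. For each teacher satisfying this bound, with probability at least $1-6N^{-3}$, it is an $\varepsilon$-certificate with at most $CN\rho\,\varepsilon^{-4}\log N$ entries. On that event, for every symmetric $E$, any minimizer $\hat G$ of $\|G-K-E\|_\mu$ over $G\succeq0$ satisfies*

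$$\|\hat G-K\|_N^2\le\frac{\|E\|_\mu^2}{1-\varepsilon}.$$

*Proof.* Keep $D$ as above and put $n_0=12\rho\log N$. If $N<Dn_0$, use the full design. Otherwise choose a simple mixer with $n_0\le N/T<2n_0$. Assign the rows independently and uniformly to $T$ groups. Let $p_t$ be $T/N$ times the indicator of group $t$, and draw $(p'_t)$ in the same way. For the analysis, let $V$ span the range of $K$.

The matrix Chernoff inequality [13] applies to a sum of independent PSD $r\times r$ matrices of norm at most $b$ whose mean is $I$. The top eigenvalue exceeds $2$ with probability at most $r(e/4)^{1/b}$. The bottom eigenvalue is below $1-\theta$ with probability at most $re^{-\theta^2/(2b)}$.

For batch covariances and masses we may take $b=1/(12\log N)$. For neighborhood covariances we may take $b=1/(12D\log N)$. Thus (3) holds for both families except with probability $2T(2r+1)N^{-4}\le6N^{-3}$. The mass condition gives $s_t,s_t'\le2N/T$, so Theorem 3 and (5) prove the first claim.

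Optimality of $\hat G$ along the segment toward $K$ gives $\|\hat G-K\|_\mu\le\|E\|_\mu$. Now apply (1). $\square$

The noise may be chosen after seeing the design. For comparison, the nuclear-norm bound of Candès and Plan [14] amplifies noise by a factor of order $\sqrt N$, and Krahmer and Stöger [15] show that the associated descent cone is badly conditioned. Kelner et al. [16] obtain a factor $r^{1.5+o(1)}$ from about $Nr^{2+o(1)}$ entries under incoherence. Those results concern general matrices and independent entries. Proposition 8 reaches a factor $1+O(\varepsilon)$ by using positivity and block sampling. Completion of PSD matrices from principal blocks was studied by Bishop and Yu [17].

## E. Why the Fourth Power Is Necessary

### E.1. Flat teachers

Call a teacher of rank $d$ *flat* if:

- it has unit diagonal and its range contains $\mathbf 1$;
- its off-diagonal entries lie in $\{0,\pm d^{-1/2}\}$;
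- each row has at most $d$ zeros.

The matrix $J_N$ is flat with $d=1$.

For $d=4^j$ with $j\ge1$, the space $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ [18]. Use one basis as coordinates. Change the signs of the other $d^2/2$ vectors so that each has first coordinate $d^{-1/2}$. Any $N$ of them that include a full basis have a flat Gram matrix. Consequently, whenever $r\le N\le r^2/32$, there is a flat teacher with rank in $(r/4,r]$.

### E.2. A perturbation of one row and its neighbors

**Theorem 9 (Fourth-power lower bound).** *Every $\varepsilon$-certificate for a flat teacher of rank $d$ satisfies*

$$|\mu|\ge c\min\{N^2,\ Nd/\varepsilon^4\}.$$

*Proof.* If $\max\{\varepsilon,d/N\}>1/2000$, the counting bound of Lemma 1 suffices. Otherwise replace $\varepsilon$ by that maximum. This preserves both (1) and the displayed minimum, so assume $d/N\le\varepsilon\le1/2000$. Put $\kappa=|\mu|/N$. We may also assume $\kappa\le N/384$, since otherwise the claim holds.

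**Excess weight.** Define

$$\nu_{jl}=\mu_{jl}-(1-\varepsilon)N^{-2}1\{j\ne l\},\qquad \nu_j=\sum_l\nu_{jl},\qquad \nu_j^\circ=\sum_{l\ne j}\nu_{jl}.$$

Then $\sum_j\nu_j\le2\varepsilon+1/N\le3\varepsilon$. By Lemma 1,

$$\sum_{j,l}\nu_{jl}H_{jl}^2\ge0\quad\text{for every }H\text{ of the form (2)}. \tag{13}$$

For any set $S$, the test matrix $2\mathbf 1_S\mathbf 1_S^\top-\mathbf 1_S\mathbf 1^\top-\mathbf 1\mathbf 1_S^\top$ shows that $\nu$ has nonnegative weight between $S$ and its complement. Hence

$$0\le\nu_j^\circ\le\nu_j,\qquad \sum_{j,l\in S}\nu_{jl}\le\sum_{j\in S}\nu_j. \tag{14}$$

Let $y$ lie in the range of $K$, and change its sign if necessary so that $y_i\ge0$. The test matrix $2y_ie_ie_i^\top-e_iy^\top-ye_i^\top$ gives

$$\sum_{j\ne i}\nu_{ij}y_j^2\ge0. \tag{15}$$

**A typical row.** Call $j$ good if $\nu_j\le48\varepsilon/N$ and row $j$ of $\mu$ has at most $16\kappa$ nonzero entries. By Markov's inequality, at most $N/8$ indices are bad.

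The off-diagonal weight of row $j$ of $\mu$ is $\nu_j^\circ+(1-\varepsilon)(N-1)/N^2$. These weights total at least $1-2\varepsilon$, and the bad rows carry at most $1/8+3\varepsilon$. Pairs of distinct good indices therefore carry at least $3/4-8\varepsilon\ge1/2$. Hence there are a good index $i$ and a set $S$ of good indices, not containing $i$, with

$$|S|\le16\kappa,\qquad \sum_{j\in S}\mu_{ij}\ge\frac1{2N}. \tag{16}$$

**The test matrix.** Put $y^\pm=\mathbf 1\pm\frac{\sqrt d}2Ke_i$ and $y=y^+$. For $j\ne i$ we have $y_j\in[1/2,3/2]$. Also, $(y_j^+)^2+(y_j^-)^2$ equals $5/2$, except at no more than $d$ indices where it equals $2$. Apply (15) to $y^-$ and use $\nu_{ij}\ge-N^{-2}$:

$$\sum_{j\ne i}\nu_{ij}y_j^2\le\frac52\nu_i^\circ+\frac d{2N^2}\le\frac{121\varepsilon}N. \tag{17}$$

Let $x=1000\varepsilon\le1/2$ and $a^2=2y_i=2+\sqrt d$. Define

$$z=ae_i+\frac xa\mathbf 1_S,\qquad H=zz^\top-e_iy^\top-ye_i^\top .$$

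For $j\ne i$, the entries are $H_{ij}=H_{ji}=x\mathbf 1_S(j)-y_j$. On $S\times S$ they equal $x^2/a^2$. All other entries vanish. Thus (13) reads

$$0\le2\sum_{j\ne i}\nu_{ij}y_j^2-2\sum_{j\in S}\nu_{ij}\,x(2y_j-x)+\frac{x^4}{a^4}\sum_{j,l\in S}\nu_{jl}. \tag{18}$$

Since $x(2y_j-x)\in[x/2,3x]$, (16) gives

$$\sum_{j\in S}\nu_{ij}\,x(2y_j-x)\ge\frac x{4N}-\frac{48x\kappa}{N^2}\ge\frac x{8N}.$$

By (14) and (16), the last sum in (18) is at most $768\kappa\varepsilon/N$. Combining these bounds with (17) and $a^4\ge d$ yields

$$0\le242\varepsilon-250\varepsilon+768\cdot10^{12}\,\kappa\varepsilon^5/d .$$

Therefore $\kappa\ge10^{-14}d/\varepsilon^4$. $\square$

Testing one vertex together with its neighborhood is the idea behind Alon–Boppana bounds, including the weighted bound of Srivastava and Trevisan [19]. The exponent differs here because the student can move into a new feature direction. Moving the monitored neighbors slightly along that direction hides error to first order in $x$, while the cost appears only at fourth order.

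Theorems 6 and 9 together show that the worst-case number of entries required, divided by $Nr$, is $\Theta(\varepsilon^{-4})$.

## F. Whole Windows and Independent Pairs

### F.1. The number of time blocks

As in [1], let $N=nT$ and split $U$ into windows $U_1,\dots,U_T$ of $n$ rows. A *window design* is constant on each $n\times n$ time block.

**Theorem 10 (Optimal number of time blocks).** *Suppose that $U_t^\top U_t$ is the same nonzero matrix for all $t$. The least number of nonzero blocks in a window design that is an $\varepsilon$-certificate is $\Theta(\min\{T^2,T/\varepsilon^4\})$. One design of this size serves all such teachers.*

*If only $\gamma^{-1}\Gamma\preceq U_t^\top U_t\preceq\Gamma$ for some $\Gamma$ and all $t$, the same design satisfies $\|G-K\|_\mu^2\ge\gamma^{-2}(1-\varepsilon)\|G-K\|_N^2$ for every student.*

*Proof.* Let $V$ span the range of $K$, and let $p_t=p_t'$ be the uniform distribution on window $t$. The covariances $\Sigma(p_t)$ are equal and average to $I$, so each equals $I$. Theorem 3 applies to any mixer of degree $D=\lceil(36/\varepsilon)^4\rceil$ and uses at most $(2D+1)T$ blocks. The full design uses $T^2$.

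For the lower bound, choose a unit vector $x$ with $y=Ux\ne0$. Then $K\succeq yy^\top$, and the windows $y_t$ have equal norms. For every PSD $T\times T$ matrix $g$,

$$G=K-yy^\top+\big(g_{tu}y_ty_u^\top\big)_{t,u}$$

is a student. Its error in block $(t,u)$ has Frobenius norm $|g_{tu}-1|\,\|y_1\|_2^2$. The total weights of the blocks therefore form an $\varepsilon$-certificate for $J_T$. Apply Theorem 9 with $d=1$.

For the last claim, restrict the feature space to the range of $\Gamma$. Write the polar decomposition $U_t\Gamma^{-1/2}=O_tS_t$, and set

$$W_t=O_tS_t^{-1}O_t^\top+I-O_tO_t^\top .$$

The eigenvalues of $W_t$ lie in $[1,\sqrt\gamma]$, and $(W_tU_t)^\top(W_tU_t)=\Gamma$. Congruence by $\operatorname{diag}(W_1,\dots,W_T)$ preserves positivity and multiplies each block error norm by a factor in $[1,\gamma]$. Apply the first part to the transformed teacher and student. $\square$

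### F.2. Independent pairs lose a factor of the rank

Consider the usual alternative to blocks. Keep each unordered pair independently with probability $\kappa/N$, and give its two entries weight $1/(N\kappa)$. Allow arbitrary weights on the diagonal.

**Proposition 11 (Failure below $Nr^2$ entries).** *There are teachers of rank at most $r$, with $r\to\infty$, $N=r^3$, and equal leverage in all rows, such that $1\le\kappa=o(r^2)$ implies*

$$\inf_{G\succeq0,\ G\ne K}\frac{\|G-K\|_\mu^2}{\|G-K\|_N^2}\longrightarrow0\quad\text{in probability}.$$

*Proof.* Use DeVore's polynomial construction [20]. For a large prime $q$, put $r=q^2$. Index the rows by the $q^6$ polynomials of degree at most five over $\mathbb F_q$. Each row of $U$ is the normalized indicator of the graph of its polynomial.

Translation acts transitively on the rows and preserves $K$, so the leverages are equal. The diagonal of $K$ is one, and its other entries lie in $[0,\alpha]$ with $\alpha=5/q$. Each row has mean $1/q$, so $\sum_lK_{il}^2\ge N/r$.

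Fix $i$, and let $S$ be its set of sampled neighbors. Put $z=e_i+\frac12\sum_{j\in S}K_{ij}e_j$ and

$$H_{jl}=z_jz_l-\tfrac12(z_j^2+z_l^2)K_{jl}.$$

This matrix has the form (2) and zero diagonal. Its nonzero sampled entries are of two kinds.

- Entries with exactly one index in $S$ have magnitude at most $\alpha^3/8$. Their expected number is at most $2\kappa+2\kappa^2$.
- Entries with both indices in $S$ have magnitude at most $\alpha^2/2$. Their expected number is at most $\kappa^3/N$.

Hence

$$\mathbb E\|H\|_\mu^2\le\frac C{Nr}\Big(\frac\kappa{r^2}+\frac{\kappa^2}{r^4}\Big).$$

For $l\notin S\cup\{i\}$, the unsampled entry $H_{il}$ equals $-K_{il}/2$. With probability tending to one, $|S|\le N/100$, and then

$$\|H\|_N^2\ge\frac{N/r-1-|S|\alpha^2}{2N^2}\ge\frac1{4Nr}.$$

Markov's inequality and the limiting students from Lemma 1 complete the proof. $\square$

For these same teachers and fixed $\varepsilon$, Theorem 6 needs only $O(Nr)$ entries. Both designs are unbiased off the diagonal, so unbiasedness alone does not make a sparse loss a certificate.

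## G. Scope of the Results

The upper bound holds for every teacher. It is matched up to an absolute constant, for all $\varepsilon$ and subject to the cap $N^2$, when $r\le N\le r^2/32$ and when $r$ is bounded. For fixed $\varepsilon$, Lemma 1 matches it for every teacher. When $N\gg r^2$ and both $r$ and $1/\varepsilon$ grow, the worst-case lower bound proved here is only $c\min\{N^2,N(r+\varepsilon^{-4})\}$. The exact order in that regime is not determined.

The constants are large and have not been optimized. The theorems count the kernel entries that a loss must compare. They make no claim of a running-time gain over the feature-space evaluation of the full loss in [1, Section I].
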